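# Critical exponents for recovering the terms of a LARK expansion with Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy adaptive regression kernel (LARK) prior writes a function as a sum of kernels whose coefficients and parameters form a Poisson process. We ask whether the function, known without error, determines the terms of this sum. We consider Gaussian kernels on $\mathbb R^d$ and product Lévy measures, with centers in a compact set and with upper and local lower bounds on the density of the kernel parameters. Suppose that the expected number of coefficients exceeding $\varepsilon$ in modulus grows like $\log^\rho(1/\varepsilon)$. Put $\kappa=d+1$ for spherical kernels, and $\kappa=2d$ for diagonal or unrestricted dispersion matrices. If $\rho<\kappa$ and the dispersion matrix has a moment of some positive order, the function almost surely determines every term. If $\rho>\kappa$ and the coefficients have a positive or symmetric Lévy measure with monotone density, recovery fails even for the largest terms: given the function, there is positive probability that a prescribed compact region contains none of them. The case $\rho=\kappa$ is left open.

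## 1. Introduction

Prior distributions built from random sums of kernels are popular in nonparametric Bayesian inference, partly because the individual kernels invite interpretation. In the LARK models of Wolpert, Clyde and Tu (2011), an unknown mean function is written as

$$f(x)=\sum_j\phi(x,\omega_j)\beta_j,\tag{1}$$

where the pairs $(\beta_j,\omega_j)$ are the points of a Poisson random measure $\mathcal N$. Those authors allow Gamma, stable and more general Lévy measures as intensities. They observe that expansions in an overcomplete dictionary need not be unique. They also propose reading fitted support points as possible sources of air pollution. This article determines, for Gaussian kernels, how rich the Lévy measure can be before such a reading becomes impossible.

Suppose that $f$ is known exactly. A finite Gaussian expansion is then determined [Teicher (1963), Yakowitz and Spragins (1968)]. A general mixing measure on locations and scales is not [Teicher (1960), Le et al. (2026)]. An infinite LARK expansion lies between these cases: it has countably many terms, but their parameters are typically dense in an open set.

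The answer depends on the number of small coefficients. Let $N(\ell)$ be the expected number with $|\beta_j|>e^{-\ell}$. For product Lévy measures satisfying the support, moment and density conditions of Section 2, we prove the following, with $\kappa=d+1$ for spherical kernels and $\kappa=2d$ for diagonal or unrestricted ones.

- If $N(\ell)=O(\ell^\rho)$ for some $\rho<\kappa$, then $f$ determines $\mathcal N$ almost surely.
- If $N(\ell)\ge\ell^\rho$ eventually for some $\rho>\kappa$, then $f$ cannot establish that there is even one large term in a given compact region where the parameter density is bounded below.

In particular, for $d\ge2$ the larger dictionary of elliptical kernels tolerates more small coefficients than the spherical one.

Section 2 describes the models and gives examples. We prove recovery in Section 3 and its failure in Section 4. Section 5 gives consequences for posterior inference, Section 6 relates the results and methods to earlier work, and Section 7 discusses their scope. Three lemmas are proved in the Appendix.

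## 2. Gaussian dictionaries and prior distributions

### 2.1. Generating functions

We take

$$\phi(x,\omega)=\exp\{-\tfrac12(x-\chi)'\Sigma^{-1}(x-\chi)\},\qquad \omega=(\chi,\Sigma)\in\Omega=\mathbb R^d\times V_+ .$$

Here $V_+$ is the set of positive definite elements of one of the following spaces $V$.

| Family | $V$ | $\kappa$ |
|---|---|---|
| Spherical | multiples $tI$ of the identity | $d+1$ |
| Diagonal | diagonal matrices | $2d$ |
| Unrestricted | symmetric matrices | $2d$ |

Give $\mathbb R^d\times V$ its Euclidean norm, and write $D$ for its dimension. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2. Lévy measures

The intensity of $\mathcal N$ is $\nu=\nu_\beta\times\pi$, where $\pi$ is a probability measure on $\Omega$ with a Lebesgue density. As in the original models, either $\int(1\wedge|\beta|)\,d\nu_\beta<\infty$, or $\nu_\beta$ is symmetric and $\int(1\wedge\beta^2)\,d\nu_\beta<\infty$.

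The sum (1) means the limit of the sums over $|\beta_j|>e^{-i}$ as the integer $i$ tends to infinity. It exists almost surely in $L_1(\mathbb R^d,e^{-|x|^2}dx)$, by absolute convergence in the first case and by martingale convergence in the corresponding $L_2$ space in the second. Put

$$N(\ell)=\nu_\beta\{|\beta|>e^{-\ell}\}.$$

Recovery uses the first of the following conditions, and its failure uses the other two.

**(U)** The measure $\pi$ is carried by $\mathcal X\times V_+$ for a compact set $\mathcal X$, and $\|\Sigma\|$ has a finite moment of some positive order. The density of $\pi$ is bounded. In the unrestricted case with $d\ge2$, it is also bounded by an integrable function of the off-diagonal entries of $\Sigma$.

**(L)** The density of $\pi$ is locally bounded away from zero on a nonempty open set $\Omega_0\subset\Omega$.

**(M)** The measure $\nu_\beta$ is symmetric or carried by $(0,\infty)$, and has a nonincreasing density on $(0,\infty)$.

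### 2.3. Examples

Conditions (U) and (L) hold for uniform centers in a box with independent Gamma inverse scales, the default choice of Wolpert, Clyde and Tu. They also hold with $\Sigma^{-1}$ Wishart on at least $d^2$ degrees of freedom.

Gamma and symmetric Gamma fields have $N(\ell)\asymp\ell$, while symmetric $\alpha$-stable fields have $N(\ell)\asymp e^{\alpha\ell}$. The transition is visible in the family

$$\nu_\beta(d\beta)=\beta^{-1}\log^{\rho-1}(e+1/\beta)\,e^{-\beta}\mathbf 1_{\{\beta>0\}}\,d\beta,\qquad\rho\ge1,\tag{2}$$

which satisfies (M) and has $N(\ell)\asymp\ell^\rho$. For $d=2$ and $3<\rho<4$, expansions in elliptical kernels with these coefficients can be recovered, and expansions in circular kernels cannot.

## 3. Recovery below the critical exponent

**Theorem 1.** *Assume (U) and let $\rho<\kappa$. There is a Borel map $\Psi$ such that $\mathcal N=\Psi(f)$ almost surely, for every $\nu_\beta$ with $N(\ell)=O(\ell^\rho)$ as $\ell\to\infty$.*

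We construct a set of configurations of probability one on which (1) is injective. Two configurations with the same sum cannot be treated as independent, so the main estimate must hold for all competing configurations at once.

### 3.1. Frequency windows

Translate so that $\mathcal X\subset[1,\infty)^d$. Let $r=1$ in the spherical case and $r=d$ otherwise, and let $P$ be the projection on the first $r$ coordinates. Let $L$ be a large power of 2.

A *window* is a point $\chi^0\in L^{-1/2}\mathbb Z^r$ within distance $\sqrt{d/L}$ of $P\mathcal X$. For $y\in Q=[0,1]^d$, put

$$a=L\chi^0+L^{1/2}Py,\qquad \vartheta=\frac{(1,y_2,\dots,y_d)}{|(1,y_2,\dots,y_d)|}.$$

Every coordinate of $a$ is of order $L$. Define

$$\begin{aligned}
\zeta&=a(e_1+i\vartheta), & \Phi_\omega(y)&=a\,\vartheta\cdot\chi+ta^2\vartheta_1 &&\text{(spherical case)},\\
\zeta&=(1+i)a, & \Phi_\omega(y)&=a\cdot\chi+a'\Sigma a &&\text{(other cases)}.
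\end{aligned}$$

In each case $\zeta\cdot\chi+\frac12\zeta'\Sigma\zeta=a\cdot P\chi+i\Phi_\omega$, and $\Phi_\omega$ is linear in $\omega\in\mathbb R^d\times V$. Finally, put

$$m=L^{1/2}(P\chi-\chi^0),\qquad U=\{\omega:|m|\le\log L\},$$

$$\psi_\omega(y)=e^{-|Py-m|^2/2+i\Phi_\omega(y)},\qquad w_j=\beta_j(\det\Sigma_j)^{1/2}e^{L|P\chi_j|^2/2}.$$

**Lemma 1.** (a) *If $\chi_j\in\mathcal X$, $\sum|w_j|<\infty$ and $\sum\beta_j\phi(\cdot,\omega_j)=0$ almost everywhere, then $\sum w_j\psi_{\omega_j}=0$ on $Q$.*

(b) *Under (U), every $g\in L_2(Q)$ satisfies*

$$\int_U\Big|\int_Q g\,e^{i\Phi_\omega}dy\Big|^2\pi(d\omega)\le C(\log L)^dL^{-\kappa}\|g\|_2^2 .$$

*Proof.* (a) Write $\zeta=u+iv$ and $\zeta_z=zu+iv$, and consider

$$\sum_j\beta_j(\det\Sigma_j)^{1/2}\exp\{\zeta_z\cdot\chi_j+\tfrac12\zeta_z'\Sigma_j\zeta_z\}.$$

For imaginary $z$ this is a multiple of the Fourier transform of the given sum, so it vanishes. Each $\zeta_z'\Sigma_j\zeta_z$ is a positive multiple of $z^2+2iz\vartheta_1-1$ in the spherical case, and of $(z+i)^2$ otherwise. Its real part is therefore negative in a complex neighborhood of $[0,1)$ that does not depend on $j$. The series is analytic there, and hence zero. Let $z\uparrow1$ and multiply by $e^{-|a|^2/2L}$.

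(b) In the diagonal and unrestricted cases, apply Plancherel's theorem in the diagonal entries of $\Sigma$. The corresponding frequencies are $(a_1^2,\dots,a_d^2)$, an injective function of $y$ with Jacobian of order $L^{3d/2}$. Integration over the remaining variables contributes $C(L^{-1/2}\log L)^d$.

In the spherical case, apply it in $(t,\chi_2,\dots,\chi_d)$. With $b=a(\vartheta_2,\dots,\vartheta_d)$, the frequencies are $(a\sqrt{a^2-|b|^2},\,b)$. For fixed $b$ the first is increasing in $a$, with derivative of order $L$. The frequency map is thus injective, with Jacobian of order $L^{1/2}\cdot L\cdot L^{d-1}$. Integration over $\chi_1$ contributes $CL^{-1/2}\log L$. $\square$

Introduce the seminorm $\|\omega\|_*=\sup_Q|\nabla\Phi_\omega|$. All the phases lie in one finite-dimensional space of real analytic functions, independent of $L$ and of the window. Each of their derivatives of positive order is therefore $O(\|\omega\|_*)$. Moreover, $\Phi_\omega$ and each of its derivatives are $O(L^2|\omega|)$.

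The van der Corput estimate for phases of finite type [Stein (1993), Chapter VIII, Sections 2.2 and 3.2] applies uniformly on the unit sphere of that space modulo constants. It gives $\tau\in(0,1]$ such that

$$\Big|\int_Q g\,e^{i\Phi_\omega}dy\Big|\le C\|g\|_{C^1}\|\omega\|_*^{-\tau},\qquad g\in C_c^\infty(\operatorname{int}Q).\tag{3}$$

### 3.2. Regular configurations

The next lemma supplies the uniformity over competitors. Its proof is in Appendix A.1.

**Lemma 2.** *Let $\mathcal G$ have at most $G\ge2$ elements, let $p$ be a finite measure on $\mathcal G$, let $k:\mathcal G^2\to\mathbb C$, and let $\sigma>0$. Call $B\subset\mathcal G$ admissible if*

$$\max_\omega\sum_{\omega'\in B}|k(\omega,\omega')|^2\le\sigma^2
\quad\text{and}\quad
\int|kv|^2dp\le\sigma^2|v|^2\tag{4}$$

*for every vector $v$ supported on $B$. Let $S$ be the support of a Poisson process with intensity at most $p$. With probability at least $1-1/G$,*

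$$\sum_{\omega\in S}|kv(\omega)|^2\le C\sigma^2(\log G)^3|v|^2$$

*for all admissible $B$ and all $v$ supported on $B$. The constant is absolute.*

Call a point *retained* if $|\beta_j|>e^{-C_0L}$, where $C_0=4+\max_{\mathcal X}|\chi|^2$. Put

$$\eta=\min(1,\kappa-\rho),\qquad\theta=L^{-\eta/3},\qquad R_*=L^{\eta/(12D+24)}.$$

For large $L$, the retained points have intensity at most $L^{\kappa-\eta/2}\pi$.

Let $C_1\ge3$ be a large constant. Round the points of $U\cap\{|\omega|\le L^{C_1}\}$ to a lattice of mesh $L^{-\kappa-3}$. Let $\mathcal G$ be the resulting finite set, and let $p$ be the image of $L^{\kappa-\eta/2}\pi$ on it. Rounding changes a phase by at most $L^{-\kappa}$, so Lemma 1(b) gives

$$\int\Big|\int_Q g\,e^{i\Phi_\omega}dy\Big|^2p(d\omega)\le\theta\|g\|_2^2 .\tag{5}$$

Taking $g=e^{-i\Phi_{\omega_0}}$ shows that the $*$-ball of radius $d^{-1/2}$ about any $\omega_0$ has mass at most $4\theta$. By covering,

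$$p\{\omega:\|\omega-\omega_0\|_*\le R\}\le C\theta R^D,\qquad R\ge1.\tag{6}$$

Fix smooth functions $\xi,\tilde\xi$ with values in $[0,1]$ and compact support in $\operatorname{int}Q$. Take $\xi=1$ on $[\frac14,\frac34]^d$ and $\tilde\xi=1$ on the support of $\xi$. For $z\in\mathbb Z^d$, define

$$k_{z,R}(\omega,\omega')=\mathbf 1_{\{\|\omega-\omega'\|_*>R/2\}}\int_Q\tilde\xi(y)\,e^{2\pi iz\cdot y+i\Phi_{\omega-\omega'}(y)}dy .$$

Let $J$ be a large even integer, put $s=d+1$, and define scales $R_0<\dots<R_J$ by

$$R_J=R_*,\qquad R_{i+1}^\tau=R_i^{2s+3}.$$

Each is a positive power of $L$.

A configuration with centers in $\mathcal X$ is *regular* if the following hold for all large $L$ and every window.

**(R1)** There are at most $L^\kappa$ retained points. They satisfy $|\omega_j|\le L^{C_1}$ and are at least $3L^{-C_1}$ apart. The other points satisfy $\sum|w_j|\le e^{-2L}$.

**(R2)** No $*$-ball of radius $R_*^2$ contains more than $J/2$ retained points of $U$.

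**(R3)** Let $S$ be the set of rounded retained points of $U$. For $|z|\le L^{\kappa+1}$ and $R\in\{R_1,\dots,R_J\}$, the set $S$ is admissible and satisfies the conclusion of Lemma 2, with

$$k=k_{z,R},\qquad\sigma=(1+|z|)R^{-\tau}\log L,$$

and with $G$ a fixed large power of $L$.

**Proposition 1.** *Under the assumptions of Theorem 1, the constants can be chosen independently of $\nu_\beta$ so that $\mathcal N$ is almost surely regular.*

*Proof.* By Borel–Cantelli, it suffices to bound each failure probability by a negative power of $L$.

The assertions about retained points in (R1) follow by taking expectations of counts and choosing $C_1$ large. For the remaining assertion, (U) gives a small $q\in(0,1]$ with

$$\mathsf E\sum_{|\beta_j|\le e^{-\ell}}|\beta_j(\det\Sigma_j)^{1/2}|^q\le C\ell^\kappa e^{-q\ell}.$$

By Markov's inequality, the same sum without the exponent $q$ exceeds $e^{-\ell/2}$ with exponentially small probability. Take $\ell=C_0L$.

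If (R2) fails, some retained point of $U$ has $J/2$ others within $*$-distance $2R_*^2$. By (6), this has probability at most $L^\kappa(CL^{-\eta/6})^{J/2}$. There are $O(L^{d/2})$ windows, so a large $J$ suffices.

For (R3) we use the matrix Chernoff inequality [Tropp (2012)]. It states that independent positive semidefinite matrices $X_i$ of order at most $G$, with $\|X_i\|\le1$ and $\|\sum\mathsf EX_i\|\le\mu$, satisfy

$$\mathsf P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le G(e\mu/t)^t,\qquad t\ge e\mu .$$

For $\mu\le1$ and $t=\log L$, this bound is smaller than every power of $1/L$.

The terms of the first sum in (4) are at most $C(1+|z|)^2R^{-2\tau}$ by (3). Their total mean is at most $\theta\le R^{-2\tau}$ by (5). The scalar Chernoff inequality therefore gives the first condition.

Next apply the matrix inequality to the projections on the unit vectors $e^{-i\Phi_\omega}$, $\omega\in S$. By (5), it gives

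$$\Big\|\sum_{\omega\in S}v_\omega e^{-i\Phi_\omega}\Big\|_2^2\le|v|^2\log L .$$

If the indicator is omitted from $k_{z,R}$, another use of (5) bounds the integral in (4) by $\theta|v|^2\log L$. For the part removed by the indicator, Cauchy–Schwarz, (R2) and (6) give the bound $CJ\theta R^D|v|^2$. Since $\theta R^D\le R^{-2\tau}$, the second condition follows.

Lemma 2 supplies the rest of (R3). All the union bounds are over polynomially many events. $\square$

Let $S$ and $S'$ now come from *any* two regular configurations. Applying (R3) to the four blocks of the matrix gives

$$\big\|k_{z,R_i}|_{(S\cup S')^2}\big\|_{\rm op}\le(1+|z|)R_i^{-\tau}\log^3L,\qquad 1\le i\le J.\tag{7}$$

For $|z|>L^{\kappa+1}$ this also holds, because the matrix has order at most $2L^\kappa$ and entries bounded by 1.

### 3.3. Proof of Theorem 1

Suppose that two regular configurations have the same sum. List their points together, reversing the signs of the coefficients in the second.

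Pair two retained points when their distance is less than $L^{-C_1}$. By (R1), each point has at most one partner. Call the resulting pairs and singletons *groups*. Define the *size* of a singleton to be $|w|$, and that of a pair, in either fixed order, to be

$$|w+w'|+|w|\,|\omega-\omega'|.$$

The contribution of a group to $\sum w_jh(\omega_j)$ is at most its size times the larger of $\sup|h|$ and $\sup|\nabla h|$, taken on the segment joining its points.

Let $\delta$ be the largest size. We claim that $\delta\le e^{-L}$ for all large $L$. Suppose otherwise, and choose a window in which a group of size $\delta$ satisfies $|m|\le d+1$.

Keep only the groups contained in $U$. On the segments joining the other groups, $\psi_\omega$ and $\nabla_\omega\psi_\omega$ are at most $L^Ce^{-c\log^2L}$. Lemma 1(a) and (R1) therefore give, for every fixed $M$,

$$\Big\|\xi\sum_{\rm kept}w_j\psi_{\omega_j}\Big\|_2=O(L^{-M}\delta).\tag{8}$$

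*Clusters.* Let $\Gamma_i$ be the graph joining kept points at $*$-distance at most $R_i$. By (R2), each component of $\Gamma_J$ has at most $J$ points. The graphs $\Gamma_0,\dots,\Gamma_J$ give $J+1$ nested partitions of such a component. Two consecutive partitions must agree, say those at levels $i$ and $i+1$. Call their blocks *clusters of type $i$*.

A cluster of type $i$ has $*$-diameter at most $JR_i$ and is at distance greater than $R_{i+1}$ from all other kept points. Partners belong to the same cluster, since their $*$-distance is at most 1.

The next lemma, proved in Appendix A.2, limits cancellation inside one cluster.

**Lemma 3.** *There is a constant $C_2$ such that the cluster $\mathcal C$ containing the chosen group satisfies $\|\xi\sum_{j\in\mathcal C}w_j\psi_{\omega_j}\|_2\ge L^{-C_2}\delta$.*

For each cluster $\mathcal C$, let $\omega_{\mathcal C}\in S\cup S'$ be the rounding of one of its points, and write

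$$\xi\sum_{j\in\mathcal C}w_j\psi_{\omega_j}=g_{\mathcal C}\,e^{i\Phi_{\omega_{\mathcal C}}},\qquad
\lambda_{\mathcal C}=\|g_{\mathcal C}\|_2+L^{-C_2-\kappa}\delta .$$

Lemma 3 and (R1) give $\sum\lambda_{\mathcal C}^2\le3\sum\|g_{\mathcal C}\|_2^2$.

For a cluster of type $i$, the bound on group contributions gives the Sobolev estimate

$$\|g_{\mathcal C}\|_{H^k}\le C_kL^2R_i^k\delta\qquad\text{for every fixed }k.$$

The factor $L^2$ comes from the single derivative in $\omega$, and does not depend on $k$. Interpolation between $L_2$ and $H^k$ now gives

$$\|g_{\mathcal C}\|_{H^s}\le C_kR_i^sL^{(2+C_2+\kappa)s/k}\lambda_{\mathcal C}\le R_i^{s+1}\lambda_{\mathcal C},\tag{9}$$

provided that $k$ is a sufficiently large constant.

*Interaction between clusters.* Expand each $g_{\mathcal C}$ in a Fourier series on $Q$. The sum of the inner products between distinct clusters of types $i$ and $i'\le i$ equals

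$$\sum_{z,z'}\sum_{\mathcal C,\mathcal C'}\hat g_{\mathcal C}(z)\,\overline{\hat g_{\mathcal C'}(z')}\;k_{z-z',R_{i+1}}(\omega_{\mathcal C},\omega_{\mathcal C'}).$$

By (7), its modulus is at most

$$R_{i+1}^{-\tau}\log^3L\,\Big\{\sum_z(1+|z|)\Big(\sum_{\text{type}\le i}|\hat g_{\mathcal C}(z)|^2\Big)^{1/2}\Big\}^2 .$$

Since $s>1+d/2$, Cauchy–Schwarz and (9) bound this by

$$CR_{i+1}^{-\tau}R_i^{2s+2}\log^3L\sum\lambda_{\mathcal C}^2=o(1)\sum\|g_{\mathcal C}\|_2^2 .$$

There are boundedly many types. Hence

$$\Big\|\xi\sum_{\rm kept}w_j\psi_{\omega_j}\Big\|_2^2\ge\tfrac12\sum\|g_{\mathcal C}\|_2^2\ge\tfrac12L^{-2C_2}\delta^2,$$

which contradicts (8). This proves the claim.

For $h\in C_c^1(\mathbb R^d\times V)$, apply the bound on group contributions to $h(\omega)e^{-L|P\chi|^2/2}$. Together with (R1), it gives

$$\Big|\sum_j\beta_j(\det\Sigma_j)^{1/2}h(\omega_j)\Big|\le CL^{\kappa+1}e^{-L}\longrightarrow0 .$$

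The two configurations therefore coincide. The regular configurations form a Borel set, and an injective Borel map between standard Borel spaces has a Borel inverse on its image [Kechris (1995), Section 15.A]. This gives $\Psi$. $\square$

## 4. Failure of recovery above the critical exponent

**Theorem 2.** *Assume (L) and (M). Suppose that $N(\ell)\ge\ell^\rho$ for some $\rho>\kappa$ and all large $\ell$. Fix $\beta_0>0$ and a compact set $K\subset\Omega_0$, and put $A=\{|\beta|>\beta_0\}\times K$. Then, almost surely,*

$$\mathsf P\{\mathcal N(A)=0\mid f\}>0,$$

*and the conditional law of $\mathcal N|_A$ given $f$ is absolutely continuous with respect to its prior law. If $\nu_\beta$ is symmetric, these two laws are almost surely equivalent.*

We show that the small terms can absorb any one kernel. This follows by duality from a sampling inequality for solutions of a system of heat equations.

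### 4.1. Approximation of caloric functions

Let $\varphi_\omega$ be the normal density with mean $\chi$ and covariance $\Sigma$. For $h\in C_c(\mathbb R^d)$, the function $u_h(\omega)=\int h\varphi_\omega\,dx$ satisfies

$$\partial_Tu=\tfrac12\sum_{i,k}T_{ik}\,\partial_{\chi_i}\partial_{\chi_k}u,\qquad T\in V,\tag{10}$$

where $\partial_T$ differentiates $\Sigma$ in the direction $T$. Call a smooth solution of (10) *caloric*. The system is invariant under translations and under the dilations $\Delta\circ\omega=(\Delta\chi,\Delta^2\Sigma)$.

The choice $T=I$ is the heat equation. Its interior estimates bound the derivatives in $\chi$, and (10) then bounds those in $\Sigma$. In particular,

$$|\nabla u(\omega)|\le Ct^{-2}\sup_{|\omega'-\omega|<t}|u(\omega')|,\qquad0<t\le1.\tag{11}$$

Write $B_t$ for the open ball of radius $t$ about the origin of $\mathbb R^d\times V$. The following lemma, proved in Appendix A.3, is where $\kappa$ enters.

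**Lemma 4.** *For each $L\ge1$ there is a space $E_L$ of continuous functions on $B_1$, of dimension $q_L\le CL^\kappa$, with the following property. Every caloric function on $B_3$ with $|u|\le1$ is within $e^{-L}$ of $E_L$ in the uniform norm on $B_1$.*

### 4.2. Sampling at Poisson points

**Proposition 2.** *Let $K'\subset\Omega_0$ be compact, and let $K^+$ be a compact subset of its interior. Let $\{(b_j,\omega_j)\}$ be a Poisson process on $(0,1]\times K'$. Suppose that, for large integers $\ell$, the points with $b_j\ge e^{-\ell}$ have finite uniform intensity at least $c\ell^\rho$ on $K'$, where $\rho>\kappa$. Then there is an almost surely finite $C_*$ such that*

$$\sup_{K^+}|u|\le C_*\sup_jb_j|u(\omega_j)|$$

*for every caloric $u$ on $\Omega_0$.*

*Proof.* Draw $2q_L+1$ independent uniform points $\omega^0,\omega^1,\dots$ in $B_1$. Among their evaluation functionals on $E_L$, choose a basis of the span whose determinant has maximal modulus. By Cramer's rule, each remaining functional is a combination of the basis with coefficients bounded by 1. Exchangeability shows that, with probability at least $1/2$,

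$$|v(\omega^0)|\le\sum_{i\ge1}|v(\omega^i)|\qquad\text{for all }v\in E_L .$$

By Fubini's theorem, this remains true with $\omega^0$ replaced by some deterministic $\omega^*\in B_1$. On that event Lemma 4 gives, for all caloric $u$ on $B_3$,

$$|u(\omega^*)|\le2q_L\max_{i\ge1}|u(\omega^i)|+3q_Le^{-L}\sup_{B_3}|u|.\tag{12}$$

Put $\ell_k=2^k$, $L=4\ell_k$ and $\Delta_k=k^{-2}$. Let $K_k$ be the closed neighborhood of $K^+$ of radius $6\sum_{k_0\le i<k}\Delta_i$, with $k_0$ so large that all these sets lie in $K'$. Write

$$M_k=\sup_{K_k}|u|,\qquad \|u\|_\circ=\sup_jb_j|u(\omega_j)|.$$

Take a lattice of mesh $L^{-3}$. For each lattice point $\omega$ within $2\Delta_k$ of $K_k$, consider the ellipsoid $\omega+\Delta_k\circ(B_1-\omega^*)$. The number of its Poisson points with $b_j\ge e^{-\ell_k}$ has mean at least $c\ell_k^\rho k^{-4D}$, which is much larger than $k^2q_L$.

Except with probability $O(e^{-\ell_k})$, the ellipsoid therefore contains $k^2$ independent batches of $2q_L$ uniform points. The rescaled inequality (12) fails for all the batches with probability at most $2^{-k^2}$. There are $O(L^{3D})$ lattice points. By Borel–Cantelli, almost surely for all large $k$, the value of $|u|$ at each of them is at most

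$$H=2q_Le^{\ell_k}\|u\|_\circ+3q_Le^{-L}M_{k+1}.$$

To pass to all points, let $M(t)$ be the supremum of $|u|$ on the $t$-neighborhood of $K_k$. For $0\le t\le\Delta_k$, (11) gives

$$M(t)\le H+CL^{-3}(\Delta_k/L)^{-2}M(t+\Delta_k/L)\le H+e^{-1}M(t+\Delta_k/L).$$

Iterating $L$ times yields $M_k\le2H+e^{-L}M_{k+1}$. Thus, beyond a random index $k_1$ that does not depend on $u$,

$$M_k\le e^{2\ell_k}\|u\|_\circ+e^{-3\ell_k}M_{k+1}.$$

Multiply by $e^{-3\ell_k}$ and sum over $k\ge k_1$. The sum telescopes because $\ell_{k+1}=2\ell_k$, and the $M_k$ are bounded. We obtain $M_{k_1}\le e^{3\ell_{k_1}}\|u\|_\circ$. $\square$

### 4.3. Proof of Theorem 2

Let $P_0$ be the law of $f$ given $\mathcal N(A)=0$. It is the law of the expansion with intensity $\nu|_{A^c}$. Choose $K^+$ and $K'$ as in Proposition 2, with $K$ in the interior of $K^+$. For a finite combination $g$ of kernels with parameters in $K^+$, put

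$$[g]=\sup\Big\{\Big|\int hg\,dx\Big|:h\in C_c(\mathbb R^d),\ \sup_{K^+}|u_h|\le1\Big\}.$$

By (11), the map $\omega\mapsto\phi(\cdot,\omega)$ is continuous in this seminorm on the interior of $K^+$. We first prove that

$$\|P_0*\delta_g-P_0\|_{\rm TV}\to0\qquad\text{as }[g]\to0.\tag{13}$$

Let $v$ be the density in (M), and let $\pi_0>0$ be a lower bound for the density of $\pi$ on $K'$. For large $i_0$,

$$\nu_1=\sum_{i\ge i_0}v(e^{-i})\mathbf 1_{(e^{-i-1},e^{-i}]}(\beta)\,d\beta\times\pi_0\mathbf 1_{K'}(\omega)\,d\omega\le\nu|_{A^c}.$$

Split off an independent Poisson process with intensity $\nu_1$. Give a point in the $i$th interval the label $b_j=e^{-i}$. By monotonicity, the $i$th term of the first factor has mass at least $e^{-1}\nu_\beta((e^{-i},e^{-i+1}])$. Proposition 2 therefore applies to the labeled points.

The sequences $(b_ju_h(\omega_j))_j$ tend to zero, and

$$\Big|\int hg\,dx\Big|\le C_*[g]\sup_jb_j|u_h(\omega_j)|.$$

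The Hahn–Banach theorem, with the duality between $c_0$ and $\ell_1$, gives

$$g=\sum_j\gamma_jb_j\,\phi(\cdot,\omega_j),\qquad\sum_j|\gamma_j|\le CC_*[g].$$

The constant $C$ accounts for the normalization of $\varphi_\omega$ on $K'$.

Condition on the labels, the positions and the rest of the Poisson process. The coefficients $\beta_j$ of the labeled points are then independent and uniform on intervals of length at least $b_j/2$. Shifting them by $\gamma_jb_j$ adds $g$ to $f$, and changes their joint law by at most $2\sum|\gamma_j|$ in total variation. The distance in (13) is thus at most $\mathsf E\min(1,CC_*[g])$, which proves (13).

Now fix $\omega\in K$ and $\beta>0$. In the symmetric case allow $\beta<0$ as well. Choose an integer $n$ so large that $|\beta|/n<\beta_0$ and $\nu$ has positive density near $(\beta/n,\omega)$. Let $\mu$ be the law of $\beta'\phi(\cdot,\omega')$, where $(\beta',\omega')$ is uniform on a small ball about that point.

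Adding an independent point whose law is absolutely continuous with respect to the intensity changes a Poisson law absolutely continuously. This follows from the Mecke formula [Last and Penrose (2018), Theorem 4.1]. Hence $P_0*\mu^{*n}\ll P_0$. As the ball shrinks, (13) shows that these measures converge in total variation to $P_0*\delta_{\beta\phi(\cdot,\omega)}$. Consequently,

$$P_0*\delta_{\beta\phi(\cdot,\omega)}\ll P_0 .$$

Iteration gives the same conclusion for finite sums. The conditional law of $f$ given $\mathcal N|_A$ is therefore absolutely continuous with respect to $P_0$. In the symmetric case we may reverse the signs, so it is equivalent to $P_0$. Since $\mathsf P\{\mathcal N(A)=0\}>0$, Bayes' formula gives all the assertions. $\square$

## 5. Inference for support points

Draw $f$ from the prior and observe $Y_i=f(X_i)+e_i$. The $X_i$ are i.i.d. with a density that is positive on some open set, and the $e_i$ are i.i.d. centered normal variables. The design, the errors and $\mathcal N$ are independent. Let $\mathcal F_n$ be generated by the first $n$ pairs $(X_i,Y_i)$.

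**Corollary 1.** (a) *Under the assumptions of Theorem 1, suppose also that $\|\Sigma^{-1}\|$ has moments of all orders. Then $\mathsf P(E\mid\mathcal F_n)\to\mathbf 1_E$ almost surely for every event $E$ determined by $\mathcal N$.*

(b) *Under the assumptions of Theorem 2, $\mathsf P\{\mathcal N(A)=0\mid\mathcal F_n\}$ has an almost surely positive limit, including on the event $\{\mathcal N(A)>0\}$.*

*Proof.* By martingale convergence, the limits are conditional probabilities given all the data.

For (a), order the terms by decreasing $|\beta_j|$. Almost surely $|\beta_j|\le\exp(-cj^{1/\kappa})$ for large $j$, by (R1), and $\|\Sigma_j^{-1}\|=o(j^{1/\kappa})$. The series (1) thus defines an entire function. The data determine it on an open set by the strong law of large numbers, and hence everywhere. Apply Theorem 1.

For (b), the data are independent of $\mathcal N$ given $f$. The limit is therefore a conditional expectation of the positive random variable $\mathsf P\{\mathcal N(A)=0\mid f\}$. $\square$

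For the Cauchy model with Gaussian kernels and Gamma inverse scales, part (a) applies at each fixed truncation level $\varepsilon>0$, because the truncated Lévy measure is finite. Part (b) applies at $\varepsilon=0$. Consistent recovery of support points in that model is thus a consequence of the truncation.

## 6. Relation to other work

Le et al. (2026) study differential equations satisfied by a kernel as obstructions to identifiability of infinite mixtures. Nguyen and Nguyen (2026) study infinite location-scale Gaussian mixtures through the heat potential of the mixing measure, propagating its zero set toward the support. In our setting the support has interior points, and the outcome depends on the sizes of the coefficients. Bariletto et al. (2026) obtain recovery rates when all components share one covariance matrix. We know of no earlier determination of the critical exponents for Poisson configurations with varying covariances.

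The classical analogue is the uniqueness problem for series $\sum A_j/(z-z_j)$. Wolff (1921) constructed nontrivial series that vanish outside a disc, and Sibilev (1995) studied the decay of coefficients that restores uniqueness. Those results concern arbitrary positions. Theorem 1 needs random ones. Indeed, Theorem 2 applied to (2) with $d=1$ gives two different expansions with the same sum and $O(\ell^\rho)$ coefficients above $e^{-\ell}$, for each $\rho>2$. Multiplying both by a fixed Gaussian in the other coordinates gives such a pair of diagonal expansions in every dimension, although recovery is almost sure for $\rho<2d$.

Several tools are borrowed.

- The weight in $w_j$ is of Carleman type, and the operators in Appendix A.2 are a form of Prony's method.
- Lemma 2 adapts Maurey's empirical method as used for restricted isometries by Rudelson and Vershynin (2008) and Haviv and Regev (2017).
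- The exchangeability argument for (12) is in the spirit of Cohen et al. (2015).
- The passage from a sampling inequality to an absolutely convergent expansion follows Brown, Shields and Zeller (1960).

## 7. Discussion

Under (U), (L) and (M), the two theorems identify the exponent at which the terms of a Gaussian LARK expansion cease to be determined by their sum. The same number arises in both proofs for a common reason. At precision $e^{-L}$, the dictionary has about $L^\kappa$ degrees of freedom on a compact parameter region, while the prior supplies about $N(L)$ terms.

We have not settled the boundary case $N(\ell)=\ell^{\kappa+o(1)}$. The statements hold almost surely under the prior and give no rate of posterior convergence. They concern purely Gaussian kernels, so they do not cover the space–time kernel in the pollution example of Wolpert, Clyde and Tu, which has an additional Laplace factor.

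## Appendix: Details of proofs

### A.1. Proof of Lemma 2

Normalize so that $\sigma=1$ and $|v|\le1$. Then $|kv|\le1$ everywhere. Rounding the real and imaginary parts of $v$ toward zero to multiples of $G^{-2}$ changes $kv$ by at most $2G^{-3/2}$. It therefore suffices to treat rounded vectors.

Fix a dyadic number $\lambda\in[G^{-1},1]$. In the sum defining $kv(\omega)$, delete the terms with $|v_{\omega'}|<\lambda|k(\omega,\omega')|/8$. By (4), their total modulus is at most $\lambda/8$.

Put $M=C\lambda^{-2}\log G$. Select each index $\omega'$ independently with probability $\min(1,M|v_{\omega'}|^2)$, using the same selection for every $\omega$. Keep the selected terms and divide them by their selection probabilities.

For each $\omega$, the terms that are random have modulus at most $8/(M\lambda)$ and total variance at most $1/M$. By Bernstein's inequality, a deviation larger than $\lambda/8$ has probability at most $4e^{-cM\lambda^2}\le1/(4G)$. With probability at least $1/2$, at most $2M$ indices are selected. Some selection therefore produces a function $\tilde u$ with

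$$\max|\tilde u-kv|\le\lambda/4$$

that is determined by $\lambda$ and by at most $2M$ pairs $(\omega',v_{\omega'})$.

As $B$ and $v$ vary, there are at most $\exp(C\lambda^{-2}\log^2G)$ such functions. The set $E=\{|\tilde u|>\lambda/2\}$ satisfies

$$\{|kv|>\lambda\}\subset E\subset\{|kv|>\lambda/4\},$$

so $p(E)\le16\lambda^{-2}$ by (4).

A Poisson variable of mean $\mu$ exceeds $t\ge e^2\mu$ with probability at most $e^{-t}$. A union bound over the sets $E$ and the levels $\lambda$ shows that, with probability at least $1-1/G$,

$$\#\{\omega\in S:|kv(\omega)|>\lambda\}\le C\lambda^{-2}\log^2G$$

for all $B$, $v$ and $\lambda$. Sum over the $O(\log G)$ levels. The points where $|kv|\le2/G$ contribute at most $4/G$. $\square$

### A.2. Proof of Lemma 3

Put $F=\sum_{j\in\mathcal C}w_j\psi_{\omega_j}$. We restrict $F$ to a line with parameter $x\in[-\frac14,\frac14]$. In the spherical case take $y=(\frac12+x,y_2,\dots,y_d)$, with the other coordinates fixed in $[\frac14,\frac34]$. Otherwise take $y=(\frac12,\dots,\frac12)+xe$, with $|e|=1$. On this line $\psi_{\omega_j}=e^{p_j(x)}$, where $p_j$ is quadratic. Use the largest modulus of the coefficients as the norm of a polynomial.

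Suppose that $\omega_j-\omega_k=(\chi,\Sigma)$. In the spherical case, $p_j'-p_k'$ has slope $2iLt\vartheta_1$, and its constant term has imaginary part $L^{1/2}(\vartheta\cdot\chi+2ta\vartheta_1)$, with $a$ evaluated at $x=0$. Its norm is therefore at least $c(|\vartheta\cdot\chi|+|t|)$. In the other cases the slope is $2iL\,e'\Sigma e$, and the constant term has real part $L^{1/2}e\cdot\chi$. The norm is at least $c(|e\cdot\chi|+|e'\Sigma e|)$.

For a nonzero difference, these lower bounds are positive for almost every choice of line. By compactness of the unit sphere and a union bound over at most $J^2$ differences, we can choose the line so that

$$\|p_j'-p_k'\|\ge c|\omega_j-\omega_k|\qquad\text{for all }j,k.\tag{14}$$

We also need an elementary estimate. If $T$ is a polynomial of bounded degree and $h=u+vx$ has norm between $L^{-C}$ and $L^C$, then

$$\|T'+hT\|\ge L^{-C'}\|T\|.\tag{15}$$

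To see this, take a large constant $C''$. If $|v|\ge L^{-C''}$, solve for the coefficients of $T$ from the highest degree downward. Otherwise $|u|\ge L^{-C}$, the inverse of $T\mapsto T'+uT$ has polynomially bounded norm, and $vxT$ is a negligible perturbation.

The operator $\mathcal D_k=d/dx-p_k'$ satisfies

$$\mathcal D_k(Te^{p_j})=\{T'+(p_j'-p_k')T\}e^{p_j}.$$

After operators of total order $n$ have been applied to $F$, all the polynomial factors have degree at most $n$. Then $\mathcal D_k^{n+1}$ annihilates the $k$th term. Hence all terms but one can be removed by an operator of order at most $2^J$, with coefficients bounded by a power of $L$. Write $\|F\|_\dagger$ for the $C^{2^J}$ norm of $F$ on the segment.

If the chosen group is a singleton $\omega_0$, remove all the other terms. They are at distance at least $L^{-C_1}$ from $\omega_0$, and $|e^{p_0}|\ge c$. By (14) and (15), $|w_0|\le L^C\|F\|_\dagger$.

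If it is a pair $\omega_0,\omega_1$, apply $\mathcal D_1$ once, and then remove the terms outside the pair. This gives

$$|w_0|\,|\omega_0-\omega_1|\le L^C\|F\|_\dagger .$$

Replacing the pair by $(w_0+w_1)\psi_{\omega_1}$ changes $F$ by at most $L^C|w_0||\omega_0-\omega_1|$ in this norm. The singleton argument then bounds $|w_0+w_1|$. In either case, $\delta\le L^C\|F\|_\dagger$.

For a fixed large $k$, the Sobolev embedding theorem and interpolation give

$$\delta\le L^C\|\xi F\|_{H^k}\le L^C\|\xi F\|_2^{1/2}\|\xi F\|_{H^{2k}}^{1/2}.$$

Every group has size at most $\delta$, so $\|\xi F\|_{H^{2k}}\le L^C\delta$. The lemma follows. $\square$

### A.3. Proof of Lemma 4

We use the fundamental principle of Ehrenpreis (1970) and Palamodov (1970) in the following form [see also Hörmander (1990), Section 7.7]. Let a smooth function $u$ satisfy the constant-coefficient equations given by a prime polynomial ideal, on a convex open neighborhood of a compact convex set with support function $H$. Then on that set

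$$u(\omega)=\int e^{z\cdot\omega}\mu(dz),\qquad\int e^{H(\operatorname{Re}z)}|\mu|(dz)<\infty,$$

for a complex measure $\mu$ on the zero set of the ideal.

The ideal of (10) is prime, since it is the ideal of the polynomial graph

$$z(\zeta)=\big(\zeta,\tfrac12\Pi_V(\zeta\zeta')\big),\qquad\zeta\in\mathbb C^d,$$

where $\Pi_V$ is the orthogonal projection on $V$. A caloric function with $|u|\le1$ on $B_3$ therefore has a representation on $\overline{B_2}$ with

$$\int e^{2|\operatorname{Re}z|}\,|\mu|(dz)\le C.$$

The constant is uniform by the closed graph theorem. Indeed, the bounded caloric functions form a Banach space. So do the representable functions, normed by the infimum of this integral, and the latter space embeds continuously in $C(\overline{B_2})$.

On $B_1$, the frequencies with $|\operatorname{Re}z|>L$ contribute at most $Ce^{-L}$. We claim that the remaining frequencies can be covered by $CL^{\kappa-d}$ balls of radius $CL$ with imaginary centers.

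Write $\zeta=a+ib$. Then $|a|\le L$. Taking the trace of the second component of $z$ gives $\big||a|^2-|b|^2\big|\le CL$. Thus $|\zeta|\le CL$, and the second component has real part $O(L)$ and imaginary part $O(L^2)$. This gives a cover by $CL^{\dim V}$ balls, which proves the claim in the spherical and diagonal cases.

In the unrestricted case, put $p=a+b$ and $q=a-b$. Then

$$\operatorname{Re}\zeta\zeta'=\tfrac12(pq'+qp'),\qquad\operatorname{Im}\zeta\zeta'=\tfrac12(pp'-qq').$$

The first identity gives $|p||q|\le CL$, so the shorter vector contributes $O(L)$ to the second. Rounding the longer vector to $\mathbb Z^d$ changes its contribution by $O(L)$. There are $O(L^d)$ possible roundings, which proves the claim.

On a ball with imaginary center $z_0$, Taylor's formula gives, uniformly for $\omega\in B_1$,

$$e^{z\cdot\omega}=e^{z_0\cdot\omega}\sum_{k\le C'L}\frac{\{(z(\zeta)-z_0)\cdot\omega\}^k}{k!}+O(e^{-L}).$$

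The main term is a polynomial in $\zeta\in\mathbb C^d$ of degree at most $2C'L$. It has $O(L^d)$ coefficients, each a function of $\omega$. Let $E_L$ be the span of these coefficients over all the balls. Its dimension is $O(L^\kappa)$, and integration against $\mu$ approximates $u$ within $Ce^{-L}$. Replacing $L$ by $L$ plus a constant completes the proof. $\square$
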